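# Lipschitz Right Inverses and Normal $\omega(\cdot)$-Regularity in Hilbert Spaces: A Sharp Square-Dini Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\omega:\mathbb R_+\to\mathbb R_+$ be such that $\omega(t)/t$ is nondecreasing and tends to $0$ at $0$, while $\omega(t)/t^2$ is nonincreasing. We prove that every metrically regular multimapping between Hilbert spaces with closed normally $\omega(\cdot)$-regular graph has a Lipschitz local right inverse if and only if $\int_0^1\omega(t)^2t^{-3}\,dt<\infty$. Under this condition, the Lipschitz constant can be any number larger than the modulus of metric regularity, and almost nearest solutions can be chosen locally in a Lipschitz way. The same integral condition is necessary and sufficient for Lipschitz selections of transversal intersections.

**Keywords** Normal regularity · Metric regularity · Robinson–Ursescu theorem · Lipschitz selection · Subsmoothness

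**Mathematics Subject Classification** 49J52 · 49J53 · 54C65

## 1 Introduction

Consider an inclusion $y\in M(x)$, where $M:X\rightrightarrows Y$ is a multimapping with closed graph between Banach spaces, and fix $(\bar x,\bar y)\in\operatorname{gph}M$. When the graph is convex and $\bar y$ is interior to $M(X)$, the theorem of S.M. Robinson [21] and C. Ursescu [24] provides a real $\gamma>0$ such that
$$d\big(x,M^{-1}(y)\big)\le\gamma\, d\big(y,M(x)\big)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$
This property is called metric regularity.

X.Y. Zheng and K.F. Ng [27] obtained a version of this theorem for prox-regular graphs, and X.Y. Zheng and Q.H. He [26] obtained one for subsmooth graphs. S. Adly, F. Nacry and L. Thibault [1] unified both through the *normally $\omega(\cdot)$-regular* sets, that is, the sets for which
$$\langle v,z'-z\rangle\le\|v\|\,\omega(\|z'-z\|)$$
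whenever $z,z'$ lie in the set and $v$ is normal at $z$. For such graphs, (1.1) follows from one inclusion
$$B(\bar y,\beta)\subset M\big(B(\bar x,\alpha)\big)\quad\text{with}\quad\beta>\omega\big(\sqrt{4\alpha^2+\beta^2}\big).\tag{1.2}$$
F. Nacry, V.A.T. Nguyen and J. Venel [17], whose work is our starting point, derived metric subregularity from a related openness condition. They applied it to generalized equations and to intersections of sets.

These results are open mapping theorems: they produce a solution for each right-hand side separately. For a smooth submersion between Hilbert spaces more is true. There is a Lipschitz mapping $g$ with
$$g(\bar y)=\bar x\quad\text{and}\quad y\in M\big(g(y)\big)\quad\text{for all }y\text{ near }\bar y.\tag{1.3}$$
We call such a mapping a *Lipschitz local right inverse*. We ask for which functions $\omega$ the nonconvex Robinson–Ursescu theorem holds in this stronger form.

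Metric regularity alone does not even give a continuous $g$, as the mapping $z\mapsto z^2/|z|$ of the complex plane shows. The geometry of the spaces also matters. A continuous linear surjection between Banach spaces has a continuous right inverse [7]. However, G. Godefroy and N.J. Kalton [12] showed that, for separable spaces, it has a Lipschitz one only if its kernel is complemented. We therefore work in Hilbert spaces.

For metrically regular multimappings whose inverse has locally closed convex values, A.L. Dontchev [8] obtained a right inverse which is continuous, and calm at $\bar y$. For convex-valued multimappings with a Lipschitz behavior, M. Messerschmidt [14] constructed selections which are pointwise Lipschitz on a dense set. The usual selection devices do not give (1.3) with $g$ Lipschitz. The Steiner point handles convex values in finite dimensions [3, Chap. 9], but it has no infinite-dimensional counterpart (see [20], and [5] for related counterexamples). The metric projection onto a convex set is in general only $1/2$-Hölder with respect to the set (see, e.g., [16]). For a normally $\omega(\cdot)$-regular set it need not be single-valued.

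For the moduli $\omega$ of Definition 2.1, we show that the answer is given exactly by the square-Dini condition
$$\int_0^1\Big(\frac{\omega(t)}{t}\Big)^2\frac{dt}{t}<\infty.\tag{D}$$
Under (D), every metrically regular multimapping between Hilbert spaces with closed normally $\omega(\cdot)$-regular graph has a Lipschitz local right inverse. Its constant can be any number above the modulus of metric regularity. In fact, we construct a solution $\Pi(x,y)\in M^{-1}(y)$ which is Lipschitz in $(x,y)$ and whose distance to $x$ is comparable to $d(x,M^{-1}(y))$ (Theorem 4.1). Whenever (D) fails, we construct a multimapping between infinite-dimensional separable Hilbert spaces which has a closed normally $\omega(\cdot)$-regular graph, satisfies (1.1) and (1.2), and has no Lipschitz local right inverse (Theorem 5.1).

Thus the conclusion holds for convex graphs, for prox-regular graphs, and for $\omega(t)=t^{1+a}$ with $0<a\le1$. For $\omega(t)=t\log^{-a}(e+1/t)$ with $0<a\le1$, it holds if and only if $a>1/2$. In particular, it fails for subsmooth graphs in general. Note that (1.2) involves a single value of $\omega$, whereas (1.3) depends on all small scales.

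Several ingredients of the proof come from elsewhere. The reduction of a Lipschitz problem to an energy estimate for a reversible Markov chain, and the use of the resolvent of the chain, are ideas of K. Ball [6]. The successive correction of errors goes back to L.M. Graves [13]. The counterexample uses the Gaussian kernels of I.J. Schoenberg [22] and an inequality on discrete cubes in the spirit of P. Enflo [11]. The main new step is Lemma 3.2. It replaces approximate solutions by barycenters of points of the graph, keeps the right-hand sides unchanged, and controls the variances. Normal regularity then turns the variance bound into a smaller error.

Section 2 collects definitions and two lemmas on normal regularity. Section 3 develops the correction by barycenters. The sufficiency of (D) and its applications are established in Sect. 4, and its necessity in Sect. 5.

## 2 Notation and Preliminaries

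From now on, $H,X,Y,Z$ are real Hilbert spaces, and products carry the Hilbert product norm. The open and closed balls are denoted by $B(x,r)$ and $B[x,r]$, and the distance to a set $S$ by $d_S(x)=d(x,S)$. For $\Gamma\subset X\times Y$ and $y\in Y$ we put
$$\Gamma^y:=\{x\in X:(x,y)\in\Gamma\}.$$
The set of finitely supported probability measures on $S\subset H$ is $\mathcal P(S)$. For $\mu\in\mathcal P(S)$ we write
$$\operatorname{bar}\mu:=\int\zeta\,d\mu(\zeta),\qquad\operatorname{var}\mu:=\int\|\zeta-\operatorname{bar}\mu\|^2d\mu(\zeta).$$

### 2.1 Normal Cones

Let $S\subset H$ be closed and let $z\in S$. The Fréchet normal cone $N^F(S;z)$ is the closed convex cone of those $v$ for which $\langle v,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $S$. The limiting cone $N^L(S;z)$ consists of the weak limits of sequences $v_n\in N^F(S;z_n)$ with $z_n\to z$ in $S$. The Clarke cone $N^C(S;z)$ is the closed convex hull of $N^L(S;z)$ (see [15]).

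If $w$ is a nearest point of $z\in H$ in $S$, then $z-w\in N^F(S;w)$. The points having a nearest point in a given nonempty closed set are dense in $H$ [10].

### 2.2 Normally $\omega(\cdot)$-regular Sets

**Definition 2.1** A function $\omega:\mathbb R_+\to\mathbb R_+$ is a *modulus* if $\omega(t)=t\varphi(t)$, where $\varphi$ is nondecreasing, $\varphi(t)\to\varphi(0)=0$ as $t\downarrow0$, and $\varphi(t)/t$ is nonincreasing on $]0,+\infty[$.

A modulus is continuous and nondecreasing, and
$$\omega(at)\le\max\{1,a^2\}\,\omega(t)\quad\text{for all }a,t\ge0.\tag{2.1}$$
Sums and positive multiples of moduli are moduli, and these operations preserve (D).

**Definition 2.2** ([1, 17]) A closed set $S\subset H$ is *$F$-normally $\omega(\cdot)$-regular* relative to an open set $V$ if
$$\langle v,z'-z\rangle\le\|v\|\,\omega(\|z'-z\|)\quad\text{for all }z,z'\in S\cap V,\ v\in N^F(S;z).$$
With $N^C$ in place of $N^F$, the set is *$C$-normally $\omega(\cdot)$-regular*. If $V$ is not mentioned, then $V=H$.

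The $C$-property implies the $F$-property. The case $\omega(t)=t^2/(2r)$ is $r$-prox-regularity [19], and $C$-normal regularity for any modulus implies subsmoothness [4]. By (2.1), applying a linear isomorphism, or passing to an equivalent Hilbert norm, only multiplies a modulus of normal regularity by a constant.

The next two lemmas relate normal regularity to inequalities of Jensen type. Relations of this kind are familiar (see [18, 23]). We prove the forms that we need.

**Lemma 2.1** *Let $S\subset H$ be closed, $W\subset H$ be open and $\omega$ be a modulus. Assume that*
$$\langle v,\zeta-w\rangle\le\|v\|\,\omega(\|\zeta-w\|)\quad\text{for all }w\in S\cap W,\ v\in N^F(S;w),\ \zeta\in S.$$
*Let $\mu\in\mathcal P(S)$ and $z:=\operatorname{bar}\mu$. If $B[z,\rho]\subset W$ for some $\rho>d_S(z)$, then*
$$d_S(z)\le5\,\omega\big(\sqrt{\operatorname{var}\mu}\big).$$

*Proof* We may suppose that $\delta:=\sqrt{\operatorname{var}\mu}>0$ and $z\notin S$. Take $z_n\to z$ having nearest points $w_n\in S$, and put $v_n:=z_n-w_n$. For large $n$ we have $w_n\in W$ and $v_n\ne0$. Every $\zeta\in S$ satisfies $\|\zeta-w_n\|\le2\|\zeta-z_n\|$, so (2.1) gives
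$$\langle v_n,\zeta-w_n\rangle\le\|v_n\|\,\omega(\delta)\big(1+4\delta^{-2}\|\zeta-z_n\|^2\big).$$
Integrating with respect to $\mu$ and dividing by $\|v_n\|$, we get
$$d_S(z_n)-\|z-z_n\|\le\omega(\delta)\big(5+4\delta^{-2}\|z-z_n\|^2\big).$$
It remains to let $n\to\infty$. □

**Lemma 2.2** *Let $S\subset H$ be closed and $\omega$ be a modulus. If*
$$d_S\big((1-t)z+tz'\big)\le t\,\omega(\|z'-z\|)\quad\text{for all }z,z'\in S,\ t\in\,]0,1[,$$
*then $S$ is $C$-normally $\omega(\cdot)$-regular.*

*Proof* Let $z,z'\in S$ and $v\in N^F(S;z)$. Choose $z_t\in S$ with
$$\|z_t-z-t(z'-z)\|\le t\,\omega(\|z'-z\|)+t^2.$$
Since $\langle v,z_t-z\rangle\le o(t)$, letting $t\downarrow0$ yields $\langle v,z'-z\rangle\le\|v\|\omega(\|z'-z\|)$.

Now let $v\in N^L(S;z)$. Weakly convergent sequences are bounded, so the preceding inequality gives a real $c$ with $\langle v,z'-z\rangle\le c\,\omega(\|z'-z\|)$ for all $z'\in S$. As $\omega(t)=o(t)$, we get $v\in N^F(S;z)$. Hence $N^C(S;z)=N^F(S;z)$, and the result follows. □

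### 2.3 Metric Regularity

Let $(\bar x,\bar y)\in\operatorname{gph}M$. The multimapping $M$ is *metrically regular* at $\bar x$ for $\bar y$ if (1.1) holds for some $\gamma>0$. The infimum of such $\gamma$ is denoted by $\operatorname{reg}[M](\bar x|\bar y)$. The following is a special case of [1, Theorem 2] (see also [17, Sect. 1]). We use it only to pass from (1.2) to (1.1).

**Theorem 2.1** *Let $\omega$ be a modulus, let $M:X\rightrightarrows Y$ have a closed $C$-normally $\omega(\cdot)$-regular graph, and let $(\bar x,\bar y)\in\operatorname{gph}M$. Assume that $B(\bar y,\beta)\subset M(B(\bar x,\alpha))$, where the reals $\alpha,\beta,\rho>0$ satisfy*
$$\beta>\frac{3\alpha}{\rho}+\Big(1+\frac1\rho\Big)\,\omega\Big(\sqrt{4\alpha^2+(\beta-\alpha/\rho)^2}\Big).\tag{2.2}$$
*Then $\operatorname{reg}[M](\bar x|\bar y)\le\rho$.*

The inequality in (1.2) implies (2.2) for all large $\rho$.

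## 3 Lipschitz Corrections by Barycenters

In this section $\Gamma\subset X\times Y$ is an arbitrary set and $0\le\kappa<\kappa'<1$. We put
$$c:=\kappa'-\kappa,\qquad D:=(1-\kappa'^2)^{-1/2},\qquad C_0:=21/c,$$
and
$$\Gamma_\kappa:=\big\{(u,y)\in\Gamma:\ \Gamma^{y'}\cap B\big[u,\kappa\|y'-y\|\big]\neq\emptyset\ \text{ for all }y'\in Y\big\}.$$

Let $I$ be a nonempty finite set with weights $\lambda_i>0$ and $w_{ij}=w_{ji}\ge0$ for $i\ne j$. We endow $H^I$ with the inner product $\langle f,g\rangle_\lambda:=\sum_i\lambda_i\langle f_i,g_i\rangle$. For $f\in H^I$, the symbol $|f|$ stands for the real vector $(\|f_i\|)_{i\in I}$. Real $I\times I$ matrices act on $H^I$ in the usual way, and inequalities between self-adjoint matrices remain valid on $H^I$. Define
$$(\Delta f)_i:=\frac1{\lambda_i}\sum_{j\ne i}w_{ij}(f_i-f_j),\qquad A:=(\mathrm{Id}+\Delta)^{1/2},\qquad R:=A^{-2}.$$
The matrix $\Delta$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\lambda$. Hence $A\ge\mathrm{Id}$. Moreover $A\mathbf 1=\mathbf 1$, where $\mathbf 1:=(1,\dots,1)$.

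We need a classical property of $M$-matrices (see [2]).

**Lemma 3.1** *Let $a$ be a diagonal matrix with nonnegative entries. Then*
$$0\le\big((A+a)^{-1}\big)_{ij}\le(A^{-1})_{ij}\quad\text{for all }i,j\in I.$$

*Proof* For large $m$, the matrix $Q:=\mathrm{Id}-m^{-1}(\mathrm{Id}+\Delta)$ has nonnegative entries and its spectrum lies in $[0,1[$. The binomial series gives $A=\sqrt m\,(\mathrm{Id}-\sum_{n\ge1}b_nQ^n)$ with $b_n>0$. So the off-diagonal entries of $A$ are nonpositive.

Consequently, for large $m'$, the matrix $Q':=\mathrm{Id}-(A+a)/m'$ has nonnegative entries and spectrum in $[0,1[$. Thus $(A+a)^{-1}=\frac1{m'}\sum_{n\ge0}Q'^n$ has nonnegative entries. This applies also to $a=0$, and the upper bound follows from $A^{-1}-(A+a)^{-1}=A^{-1}a(A+a)^{-1}$. □

In particular, $R$ has nonnegative entries, $R\mathbf 1=\mathbf 1$ and $\lambda_iR_{ij}=\lambda_jR_{ji}$. We use the two energies
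$$E(f):=\langle\Delta f,f\rangle_\lambda=\frac12\sum_{i\ne j}w_{ij}\|f_i-f_j\|^2,$$
$$E_0(f):=\langle f-Rf,f\rangle_\lambda=\frac12\sum_{i,j}\lambda_iR_{ij}\|f_i-f_j\|^2.$$
Expanding the squares shows that, for all $f,g\in H^I$,
$$E(g)+\|g-f\|_\lambda^2=E_0(f)+\|A(g-Rf)\|_\lambda^2.\tag{3.1}$$

**Lemma 3.2** *Let $\ell\ge1$. For $i\in I$, let $p_i=(q_i,y_i)\in Z\times Y$, $s_i,u_i\in X$ and $e_i\ge0$ satisfy*
$$\|s_i-s_j\|\le\ell\|p_i-p_j\|,\qquad(u_i,y_i)\in\Gamma_\kappa,\qquad\|u_i-s_i\|\le e_i.$$
*Put $\mathcal B:=\ell^2E(p)+D^2\|e\|_\lambda^2$. Then there are $x_i\in X$ and $\mu_i\in\mathcal P(\Gamma)$ with $\operatorname{bar}\mu_i=(x_i,y_i)$ such that*
$$E(x)+\|x-s\|_\lambda^2\le\mathcal B\tag{3.2}$$
*and*
$$\sum_i\lambda_i\int\|\zeta-(s_i,y_i)\|^2\,d\mu_i(\zeta)\le C_0\mathcal B.\tag{3.3}$$

*Proof* **Step 1: the measures.** Put
$$\theta:=A(y-Ry),\qquad h:=A^{-1}|\theta|,\qquad\rho:=c^{-1}\big(h+|u-Ru|\big).$$
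If $\theta_i\ne0$, then $h_i\ge(A^{-1})_{ii}\|\theta_i\|>0$. In this case set $a_i:=\|\theta_i\|/\rho_i$ and $y_i':=y_i+\theta_i/a_i$. Since $(u_i,y_i)\in\Gamma_\kappa$, we can choose $x_i'\in\Gamma^{y_i'}$ with $\|x_i'-u_i\|\le\kappa\rho_i$. If $\theta_i=0$, set $a_i:=0$ and $(x_i',y_i'):=(u_i,y_i)$.

Let $a$ be the diagonal matrix with entries $a_i$. Componentwise, we have
$$a\rho=|\theta|,\qquad a(y'-y)=\theta,\qquad|y'-y|\le\rho,\qquad|x'-u|\le\kappa\rho.\tag{3.4}$$
With $\tilde z_i:=(u_i,y_i)$, $z_i':=(x_i',y_i')$ and $T:=(A+a)^{-1}$, define
$$\mu_i:=\sum_j(TA^{-1})_{ij}\,\delta_{\tilde z_j}+\sum_jT_{ij}a_j\,\delta_{z_j'},$$
where $\delta_\zeta$ is the Dirac mass at $\zeta$. The coefficients are nonnegative by Lemma 3.1. They add up to one because
$$T(A^{-1}\mathbf 1+a\mathbf 1)=T(A+a)\mathbf 1=\mathbf 1.$$
Thus $\mu_i\in\mathcal P(\Gamma)$, and the barycenters $z_i:=\operatorname{bar}\mu_i$ satisfy
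$$(A+a)z=A^{-1}\tilde z+az'.\tag{3.5}$$
By (3.4), $(A+a)y=A^{-1}y+\theta+ay=A^{-1}y+ay'$. The second component of $z$ is therefore $y$, and we write $z=(x,y)$.

**Step 2: proof of (3.2).** The first component of (3.5) can be written in the two forms
$$(A+a)(x-Ru)=a(x'-Ru)\qquad\text{and}\qquad A(x-Ru)=a(x'-x).\tag{3.6}$$
We have $|x'-Ru|\le(\kappa+c)\rho\le\rho$. The first form and Lemma 3.1 then give $|x-Ru|\le T|\theta|\le h$. Hence $|x-u|\le c\rho$, and so
$$|x'-x|\le\kappa'\rho.\tag{3.7}$$
The second form in (3.6) now yields $\|A(x-Ru)\|_\lambda\le\kappa'\|\theta\|_\lambda$. Since $AR=A^{-1}$ has norm at most one, the Cauchy–Schwarz inequality gives
$$\|A(x-Rs)\|_\lambda^2\le\big(\kappa'\|\theta\|_\lambda+\|e\|_\lambda\big)^2\le\|\theta\|_\lambda^2+D^2\|e\|_\lambda^2.$$
The nonnegativity of the entries of $R$, and (3.1) with $f=g=p$, give respectively
$$E_0(s)\le\ell^2E_0(p),\qquad\|\theta\|_\lambda^2\le\|A(p-Rp)\|_\lambda^2=E(p)-E_0(p).\tag{3.8}$$
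We insert these estimates into (3.1) with $f=s$ and $g=x$. As $\ell\ge1$, we obtain (3.2).

**Step 3: proof of (3.3).** The vector $v:=(\operatorname{var}\mu_i)_i$ is nonnegative, and
$$v=T\big(A^{-1}|\tilde z|^2+a|z'|^2\big)-|z|^2,$$
the squares being taken componentwise. Since $(A+a)\mathbf 1=\mathbf 1+a\mathbf 1$, self-adjointness gives
$$\langle v,\mathbf 1\rangle_\lambda\le\langle v,(A+a)\mathbf 1\rangle_\lambda=\|\tilde z\|_\lambda^2-\|z\|_\lambda^2+\sum_i\lambda_ia_i\big(\|z_i'\|^2-\|z_i\|^2\big).$$
Put $b:=\tilde z-z=(u-x,0)$. By (3.5), $a(z'-z)=Az-A^{-1}z-A^{-1}b$. The right-hand side above therefore equals
$$\|b\|_\lambda^2+2\langle b,z-A^{-1}z\rangle_\lambda+2\langle Az-A^{-1}z,z\rangle_\lambda+\sum_i\lambda_ia_i\|z_i'-z_i\|^2.$$
For $t\ge1$, both $(1-1/t)^2$ and $t-1/t$ are at most $t^2-1$. So $(\mathrm{Id}-A^{-1})^2\le\Delta$ and $A-A^{-1}\le\Delta$. Also $\|z_i'-z_i\|^2\le2\rho_i^2$ by (3.4) and (3.7). It follows that
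$$\langle v,\mathbf 1\rangle_\lambda\le2\|b\|_\lambda^2+3E(z)+2\|\theta\|_\lambda\|\rho\|_\lambda.$$

From (3.2) and (3.8) we get $\|b\|_\lambda^2\le4\mathcal B$, $E(z)=E(x)+E(y)\le2\mathcal B$ and $\|\theta\|_\lambda^2\le\mathcal B$. Further, $\|s-Rs\|_\lambda^2\le E_0(s)\le\mathcal B$, so that
$$c\|\rho\|_\lambda\le\|\theta\|_\lambda+\|s-Rs\|_\lambda+\|e\|_\lambda\le3\sqrt{\mathcal B}.$$
The left-hand side of (3.3) is $\langle v,\mathbf 1\rangle_\lambda+\|x-s\|_\lambda^2$. It is thus at most $(15+6/c)\mathcal B\le C_0\mathcal B$. □

The weights in Lemma 3.2 are arbitrary. A separation argument turns the weighted estimates into pointwise ones.

**Proposition 3.1** *Let $P\subset Z\times Y$, let $s:P\to X$ be $\ell$-Lipschitz with $\ell\ge1$, and let $e:P\to\mathbb R_+$. Assume that for each $p=(q,y)\in P$ there is $u\in B[s(p),e(p)]$ with $(u,y)\in\Gamma_\kappa$. Let $\eta>0$. Then there is a $\sqrt{1+\eta}\,\ell$-Lipschitz mapping $s^+:P\to X$ such that, for each $p=(q,y)\in P$:*

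*(a) $\|s^+(p)-s(p)\|\le\sqrt{1+\eta}\,D\,e(p)$;*

*(b) there are $\mu_n\in\mathcal P(\Gamma)$ and $x_n\to s^+(p)$ with $\operatorname{bar}\mu_n=(x_n,y)$ and*
$$\limsup_{n\to\infty}\operatorname{var}\mu_n\le C_0\eta^{-1}(1+\eta)D^2e(p)^2.$$

*Proof* For $p=(q,y)\in P$, let $\mathcal M_p$ be the nonempty convex set of those $\mu\in\mathcal P(\Gamma)$ whose barycenter has the form $(x_\mu,y)$. Define convex functions on $\mathcal M_p$ and on $\mathcal M_p\times\mathcal M_{p'}$ by
$$G_p(\mu):=\|x_\mu-s(p)\|^2+\frac\eta{C_0}\int\|\zeta-(s(p),y)\|^2d\mu(\zeta)-(1+\eta)D^2e(p)^2,$$
$$G_{pp'}(\mu,\mu'):=\|x_\mu-x_{\mu'}\|^2-(1+\eta)\ell^2\|p-p'\|^2.$$

Let $I\subset P$ be finite and nonempty, and let $\tau>0$. We claim that some family $(\mu_p)\in\prod_{p\in I}\mathcal M_p$ makes all the numbers $G_p(\mu_p)$ and $G_{pp'}(\mu_p,\mu_{p'})$ at most $\tau$.

Suppose not. Let $N$ be the number of points and unordered pairs in $I$. The vectors of $\mathbb R^N$ which dominate the list of these numbers for some family form a convex set, and this set misses $]-\infty,\tau[^N$. Separation gives nonnegative weights $\lambda_p,w_{pp'}$ of total sum one such that, for every family,
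$$\sum_p\lambda_pG_p(\mu_p)+\sum_{\{p,p'\}}w_{pp'}G_{pp'}(\mu_p,\mu_{p'})\ge\tau.$$
Each $G_p$ is bounded below. We may therefore increase the $\lambda_p$ slightly, making them positive while keeping the lower bound $\tau/2$. For these weights, Lemma 3.2 provides a family for which the left-hand side is at most $\mathcal B+\eta\mathcal B-(1+\eta)\mathcal B=0$. This contradiction proves the claim.

Let $K_\tau(p)$ be the norm closure of $\{x_\mu:\mu\in\mathcal M_p,\ G_p(\mu)\le\tau\}$. This set is nonempty, bounded, closed and convex, hence weakly compact. So $\prod_{p\in P}K_1(p)$ is compact for the product of the weak topologies. For finite $I\subset P$ and $\tau\in\,]0,1]$, consider the set of its elements $f$ such that
$$f(p)\in K_\tau(p),\qquad\|f(p)-f(p')\|^2\le(1+\eta)\ell^2\|p-p'\|^2+\tau\qquad(p,p'\in I).$$
These sets are closed, and by the claim they have the finite intersection property. Let $s^+$ belong to all of them. It has the required Lipschitz constant.

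For each $p$ and $n$ there is $\mu_n\in\mathcal M_p$ with $G_p(\mu_n)\le1/n$ and $\|x_{\mu_n}-s^+(p)\|\le1/n$. The integral in $G_p(\mu_n)$ is at least $\operatorname{var}\mu_n$, so (a) and (b) follow. □

## 4 Lipschitz Right Inverses for Multimappings with Normally $\omega(\cdot)$-regular Graph

We now iterate Proposition 3.1. To reduce an error $e$ by a fixed factor, it is enough that $\sqrt\eta$ dominate a multiple of $\varphi(e/\sqrt\eta)$. The Lipschitz constant is then multiplied by $\sqrt{1+\eta}$. This is why the square of $\varphi$ appears in (D).

**Proposition 4.1** *Let $\omega$ be a modulus satisfying (D), let $\kappa\in[0,1[$ and $\varepsilon>0$, and put $\Lambda:=(1+\varepsilon)(1-\kappa^2)^{-1/2}$. There is a real $r_0>0$, depending only on $\omega,\kappa,\varepsilon$, with the following property.*

*Let $\Gamma\subset X\times Y$ be closed, $\Omega\subset X\times Y$ be open, $P\subset Z\times Y$, and $s:P\to X$ be $1$-Lipschitz. Put $e_0(p):=d(s(p),\Gamma^y)$ for $p=(q,y)\in P$. Assume that:*

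*(i) $\Gamma\cap\Omega\subset\Gamma_\kappa$;*

*(ii) $d(x,\Gamma^y)\le\omega(\sqrt{\operatorname{var}\mu})$ whenever $\mu\in\mathcal P(\Gamma)$ and $\operatorname{bar}\mu=(x,y)\in\Omega$;*

*(iii) $e_0(p)\le r_0$ and $B[s(p),2\Lambda e_0(p)]\times\{y\}\subset\Omega$ for all $p=(q,y)\in P$.*

*Then there is a $(1+\varepsilon)$-Lipschitz mapping $s_\infty:P\to X$ such that*
$$s_\infty(p)\in\Gamma^y\quad\text{and}\quad\|s_\infty(p)-s(p)\|\le\Lambda e_0(p)\quad\text{for all }p=(q,y)\in P.$$

*Proof* Choose $\kappa'\in\,]\kappa,1[$ and $\xi\in\,]0,1[$ such that, in the notation of Sect. 3,
$$(1+\xi)^2D\le(1-\xi)\Lambda.\tag{4.1}$$
Put $b:=\sqrt{C_0}\,\Lambda$. For $r_0>0$ and $k\ge0$, let
$$t_k:=b\sqrt{\xi^kr_0},\qquad\eta_k:=\max\big\{\xi^kr_0,\ b^2\xi^{-2}\varphi(t_k)^2\big\}.$$
Since $\varphi$ is nondecreasing, comparison on the intervals $[t_k,t_k/\sqrt\xi]$ gives
$$\sum_{k\ge0}\eta_k\le\frac{r_0}{1-\xi}+\frac{2b^2}{\xi^2\log(1/\xi)}\int_0^{b\sqrt{r_0/\xi}}\varphi(t)^2\,\frac{dt}t.$$
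By (D), we can fix $r_0$ so small that $\sum_k\eta_k\le\min\{\xi,2\log(1+\varepsilon)\}$. Then
$$\ell_k:=\prod_{j<k}\sqrt{1+\eta_j}\le1+\varepsilon\quad\text{for all }k.$$

Starting from $s_0:=s$, we construct $\ell_k$-Lipschitz mappings $s_k:P\to X$ such that, for all $p=(q,y)\in P$,
$$d\big(s_k(p),\Gamma^y\big)\le\xi^ke_0(p),\qquad\|s_k(p)-s(p)\|\le(1-\xi^k)\Lambda e_0(p).\tag{4.2}$$
Suppose that $s_k$ is given, and put $e(p):=(1+\xi)\xi^ke_0(p)$. There is $u\in\Gamma^y$ with $\|u-s_k(p)\|\le e(p)$; when $e_0(p)=0$, this uses the closedness of $\Gamma$. Since $1+\xi\le\Lambda$, we have $\|u-s(p)\|\le2\Lambda e_0(p)$. Hence $(u,y)\in\Gamma_\kappa$ by (iii) and (i).

Proposition 3.1, applied with $\eta=\eta_k$, provides an $\ell_{k+1}$-Lipschitz mapping $s_{k+1}$. By (4.1) and $\eta_k\le\xi$,
$$\|s_{k+1}(p)-s_k(p)\|\le\sqrt{1+\eta_k}\,D\,e(p)\le(1-\xi)\xi^k\Lambda e_0(p).\tag{4.3}$$
This gives the second inequality of (4.2) at rank $k+1$. In particular, $(s_{k+1}(p),y)\in\Omega$.

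The measures $\mu_n$ of Proposition 3.1(b) therefore have their barycenters in $\Omega$ for large $n$. They satisfy $\limsup_n\operatorname{var}\mu_n\le\delta^2$, where
$$\delta:=b\,\xi^ke_0(p)/\sqrt{\eta_k}\le t_k.$$
By (ii), the continuity of $\omega$ and the definition of $\eta_k$,
$$d\big(s_{k+1}(p),\Gamma^y\big)\le\delta\varphi(\delta)\le\frac{b\,\varphi(t_k)}{\sqrt{\eta_k}}\,\xi^ke_0(p)\le\xi^{k+1}e_0(p).$$
The induction is complete.

By (4.3), the sequence $(s_k)$ converges uniformly to a $(1+\varepsilon)$-Lipschitz mapping $s_\infty$. The remaining assertions follow from (4.2) and the closedness of $\Gamma$. □

We come to the main positive result.

**Theorem 4.1** *Let $M:X\rightrightarrows Y$ be a multimapping with closed graph between Hilbert spaces, and let $(\bar x,\bar y)\in\operatorname{gph}M$. Assume that:*

*(i) $\operatorname{gph}M$ is $F$-normally $\omega(\cdot)$-regular relative to an open neighborhood of $(\bar x,\bar y)$, for a modulus $\omega$ satisfying (D);*

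*(ii) $\bar\gamma:=\operatorname{reg}[M](\bar x|\bar y)<\infty$.*

*Let $L>\bar\gamma$ and $\varepsilon>0$. Then the following hold.*

*(a) There are a neighborhood $U$ of $(\bar x,\bar y)$ and a mapping $\Pi:U\to X$ such that, for all $(x,y),(x',y')\in U$, one has $\Pi(x,y)\in M^{-1}(y)$ and*
$$\|\Pi(x,y)-x\|\le\frac{1+\varepsilon}{\sqrt{1-\bar\gamma^2/L^2}}\;d\big(x,M^{-1}(y)\big),\tag{4.4}$$
$$\|\Pi(x,y)-\Pi(x',y')\|\le(1+\varepsilon)\sqrt{\|x-x'\|^2+L^2\|y-y'\|^2}.\tag{4.5}$$

*(b) There is a ball $U'$ centered at $\bar y$ such that every $L$-Lipschitz selection $g_0$ of $M^{-1}$, defined on a subset of $U'$ containing $\bar y$ and with $g_0(\bar y)=\bar x$, extends to a $(1+\varepsilon)L$-Lipschitz selection of $M^{-1}$ on $U'$.*

*(c) There is an $L$-Lipschitz mapping $g$ satisfying (1.3).*

*Proof* We may suppose that $(\bar x,\bar y)=(0,0)$. Replace the norm of $Y$ by $L\|\cdot\|$. The modulus of metric regularity becomes $\bar\gamma/L<1$, and (i) holds with a multiple $c_1\omega$ of $\omega$. Choose $\bar\gamma/L<\kappa_0<\kappa<1$ and $\varepsilon'\in\,]0,\varepsilon]$ such that
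$$\Lambda:=(1+\varepsilon')(1-\kappa^2)^{-1/2}\le(1+\varepsilon)(1-\bar\gamma^2/L^2)^{-1/2}.$$
Take $r>0$ such that the normal regularity holds relative to $B(0,r)$ and
$$d\big(x,M^{-1}(y')\big)\le\kappa_0\,d\big(y',M(x)\big)\quad\text{whenever }\|x\|<r,\ \|y'\|<r.\tag{4.6}$$
The measures of Sect. 3 may charge distant points, where we have no information on $M$. We therefore enlarge the graph, and set
$$\Gamma:=\operatorname{gph}M\cup\{z\in X\times Y:\|z\|\ge r\},\qquad\Omega:=B(0,r/4).$$

We first check that
$$\Gamma\cap B(0,r)\subset\Gamma_\kappa.\tag{4.7}$$
Let $(x,y)\in\Gamma\cap B(0,r)$ and $y'\ne y$. If $\|y'\|\ge r$, then $x\in\Gamma^{y'}$. Otherwise, (4.6) gives $d(x,\Gamma^{y'})\le\kappa_0\|y'-y\|<\kappa\|y'-y\|$. This proves (4.7).

Now let $z=(x,y)\in\Omega$, so that $d_\Gamma(z)\le\|z\|<r/4$. Every $(x',y')\in\Gamma\cap B(z,r/4)$ lies in $\Gamma_\kappa$, and therefore $d(x,\Gamma^y)\le\|x-x'\|+\|y-y'\|$. Consequently,
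$$d(x,\Gamma^y)\le2d_\Gamma(x,y)\quad\text{for all }(x,y)\in\Omega.\tag{4.8}$$

Next, the assumption of Lemma 2.1 holds for $S=\Gamma$, $W=B(0,r/2)$ and the modulus
$$\omega_1(t):=c_1\omega(t)+2t^2/r.$$
Indeed, $\Gamma$ and $\operatorname{gph}M$ have the same Fréchet normals at points $w\in\Gamma\cap W$. For $\zeta\in\Gamma\cap B(0,r)$, the required inequality is the normal regularity of the graph. For $\|\zeta\|\ge r$, it follows from $\|\zeta-w\|\le2\|\zeta-w\|^2/r$.

By Lemma 2.1 (with $\rho=r/4$) and (4.8), condition (ii) of Proposition 4.1 holds with the modulus $10\omega_1$, which satisfies (D). Condition (i) follows from (4.7). By (4.8), condition (iii) holds as soon as all points $(s(p),y)$ lie in a sufficiently small ball $U$ centered at $0$, whose radius does not depend on $s$.

Thus Proposition 4.1 applies, with $\varepsilon'$, to every $1$-Lipschitz mapping $s$ such that $(s(p),y)\in U$ for all $p=(q,y)\in P$. The resulting points $(s_\infty(p),y)$ belong to $\Gamma\cap\Omega\subset\operatorname{gph}M$. Moreover, $e_0(p)\le d(s(p),M^{-1}(y))$.

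For (a), take $Z=X$, $P=U$ and $s(x,y)=x$, and return to the original norm of $Y$.

For (b), take $Z=\{0\}$. The Kirszbraun–Valentine theorem [25] states that a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. It gives an extension $s$ of $g_0$ which is $1$-Lipschitz for the new norm. Since $s(0)=0$, we have $(s(y),y)\in U$ for $y$ in a ball $U'$ independent of $g_0$. The mapping $s_\infty$ on $P=U'$ agrees with $g_0$ on the domain of $g_0$, because $e_0$ vanishes there.

For (c), apply (a) with $L'\in\,]\bar\gamma,L[$ and $1+\varepsilon=L/L'$, and put $g:=\Pi(\bar x,\cdot)$. □

**Remark 4.1** The value $\bar\gamma$ cannot be lowered in (a). Suppose that $\Pi(x,y)\in M^{-1}(y)$, that $\Pi(x,y)=x$ on the graph, and that $\Pi$ is $L'$-Lipschitz in $y$. Then $d(x,M^{-1}(y'))\le L'\|y'-y\|$ for $(x,y)\in\operatorname{gph}M$ near $(\bar x,\bar y)$ and $y'$ near $\bar y$. This is the Aubin property of $M^{-1}$ with constant $L'$, and it implies $\bar\gamma\le L'$ (see [9]). Note also that the factor in (4.4) is as close to $1$ as desired when $L$ is large and $\varepsilon$ is small. ■

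**Remark 4.2** Without (D), the construction still works. Indeed, $\eta_k$ decreases to $0$, and $r_0$ can be chosen so that $\eta_0\le\xi$. In that case $\log\ell_k=o(k)$ and
$$\|s_\infty(p)-s_\infty(p')\|\le\ell_k\|p-p'\|+2\Lambda r_0\xi^k\quad\text{for all }k.$$
Choosing $k$ with $\xi^{k+1}<\|p-p'\|\le\xi^k$, we obtain, for every modulus $\omega$, a local right inverse which is Hölder continuous of every order less than one. ■

Theorems 2.1 and 4.1 together give the Robinson–Ursescu form of the result.

**Corollary 4.1** *Let $\omega$ be a modulus satisfying (D), let $M:X\rightrightarrows Y$ have a closed $C$-normally $\omega(\cdot)$-regular graph, and let $(\bar x,\bar y)\in\operatorname{gph}M$. If (1.2) holds for some $\alpha,\beta>0$, then $M$ has a Lipschitz local right inverse at $(\bar x,\bar y)$. Its constant can be any $L>\rho$, where $\rho$ satisfies (2.2).*

For a uniformly prox-regular set, the metric projection is almost nonexpansive on a thin tube around the set [19]. The case $Y=\{0\}$ gives a substitute for this projection under (D).

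**Corollary 4.2** *Let $\omega$ be a modulus satisfying (D) and let $\varepsilon>0$. There is $r_0>0$, depending only on $\omega$ and $\varepsilon$, such that every nonempty closed $F$-normally $\omega(\cdot)$-regular subset $S$ of a Hilbert space admits a $(1+\varepsilon)$-Lipschitz retraction $\Pi:\{d_S\le r_0\}\to S$ with*
$$\|\Pi(x)-x\|\le(1+\varepsilon)\,d_S(x).$$

*Proof* Apply Proposition 4.1 with $Y=\{0\}$, $\kappa=0$, $\Gamma=S$, $\Omega=Z=X$, $P=\{d_S\le r_0\}$ and $s(x)=x$. Condition (ii) holds with the modulus $5\omega$ by Lemma 2.1. □

We now turn to the intersections and generalized equations considered in [1, 17]. Closed sets $S_1,\dots,S_m\subset H$ are *transversal* at a common point $\bar x$ if the multimapping $x\mapsto\prod_i(S_i-x)$ is metrically regular at $\bar x$ for $0$.

**Corollary 4.3** *Let $S_1,\dots,S_m\subset H$ be closed, transversal at $\bar x$, and $F$-normally $\omega(\cdot)$-regular relative to a neighborhood of $\bar x$, for a modulus $\omega$ satisfying (D). Let $\varepsilon>0$. Then there is a Lipschitz mapping $\Pi$, defined near $(\bar x,0)\in H\times H^m$, such that, with $S(y):=\bigcap_i(S_i-y_i)$,*
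$$\Pi(x,y)\in S(y)\quad\text{and}\quad\|\Pi(x,y)-x\|\le(1+\varepsilon)\,d\big(x,S(y)\big).$$

*Proof* The Fréchet normals to $H\times S_1\times\dots\times S_m$ have the form $(0,v_1,\dots,v_m)$, with $v_i$ Fréchet normal to $S_i$. This product is therefore $F$-normally $\sqrt m\,\omega(\cdot)$-regular near $(\bar x,\dots,\bar x)$. The graph of $x\mapsto\prod_i(S_i-x)$ is its image under a linear isomorphism. It remains to apply Theorem 4.1(a) with a smaller $\varepsilon$ and a large $L$. □

**Corollary 4.4** *Let $M$ be as in Theorem 4.1, let $(T,d)$ be a metric space, and let $f:T\times X\to Y$ satisfy $f(\bar t,\bar x)=\bar y$ and*
$$\|f(t,x)-f(t',x')\|\le k_1d(t,t')+k_2\|x-x'\|$$
*near $(\bar t,\bar x)$. Let $L>\bar\gamma$ with $k_2L<1$. Then, for $t$ near $\bar t$, the generalized equation $f(t,x)\in M(x)$ has a solution $x(t)$ such that $x(\bar t)=\bar x$ and $x(\cdot)$ is Lipschitz with constant $k_1L/(1-k_2L)$.*

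*Proof* Let $g$ be given by Theorem 4.1(c). For small $r$, and then for $t$ near $\bar t$, the mapping $x\mapsto g(f(t,x))$ is a $k_2L$-contraction of $B[\bar x,r]$ into itself. Its fixed point $x(t)$ solves the generalized equation, $x(\bar t)=\bar x$, and
$$\|x(t)-x(t')\|\le k_1L\,d(t,t')+k_2L\,\|x(t)-x(t')\|.\qquad\square$$

## 5 Necessity of the Square-Dini Condition

Fix a modulus $\omega(t)=t\varphi(t)$ which does not satisfy (D), and put
$$\delta_k:=2^{-k},\qquad c_k:=\tfrac15\varphi(\delta_k^2)\qquad(k\ge1).$$
Since $\varphi$ is nondecreasing, the sequence $(c_k)$ is nonincreasing and
$$\sum_{k\ge1}c_k^2=+\infty.\tag{5.1}$$

Let $Y:=L^2(0,1)$ and $\mathcal A:=\{a\in Y:|a|=1\text{ a.e.}\}$. Let $H:=\bigoplus_{n\ge0}Y^{\otimes n}$ be the Hilbert sum of the Hilbert tensor powers of $Y$. Define continuous mappings $f_k:Y\to H$ by
$$f_k(a):=e^{-1/(2\delta_k^2)}\Big(\frac{a^{\otimes n}}{\delta_k^n\sqrt{n!}}\Big)_{n\ge0}.$$
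They satisfy
$$\langle f_k(a),f_k(a')\rangle=\exp\Big(\frac{\langle a,a'\rangle-1}{\delta_k^2}\Big).\tag{5.2}$$
Let $X$ be the Hilbert space of square summable sequences $(x_k)_{k\ge1}$ in $H$, and consider the closed convex cone
$$K:=\{x\in X:\langle x_k,f_k(a)\rangle\ge0\ \text{ for all }k\ge1,\ a\in\mathcal A\}.$$
For $y\in Y$, the functions $\cos y$ and $\sin y$ are defined pointwise. Put
$$h_k(y):=c_k\delta_kf_k(\cos y),\qquad\nu(y):=\|\sin y\|.$$
Since $\|\cos y\|^2=1-\nu(y)^2$, we have
$$\|h_k(y)\|=c_k\delta_k\exp\big(-\nu(y)^2/(2\delta_k^2)\big)\le c_1\delta_k.\tag{5.3}$$
So $h:=(h_k)_k$ is a continuous mapping from $Y$ into $X$. We define $M:X\rightrightarrows Y$ by
$$M^{-1}(y):=h(y)+K.$$
Both spaces are separable, and the graph of $M$ is closed.

**Proposition 5.1** *The graph of $M$ is $C$-normally $\omega(\cdot)$-regular, and*
$$M^{-1}(y)\subset M^{-1}(y')+B\big[0,2c_1\|y'-y\|\big]\quad\text{for all }y,y'\in Y.\tag{5.4}$$

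*Proof* Fix $y\ne y'$, and put $\tau:=\|y'-y\|$ and $y_t:=y+t(y'-y)$. For $a\in\mathcal A$, the function $\psi(t):=\langle a,\cos y_t\rangle$ is of class $C^2$ by dominated convergence. It satisfies $|\psi'(t)|\le\nu(y_t)\tau$ and $|\psi''(t)|\le\tau^2$. By (5.2),
$$\chi_{k,a}(t):=\langle h_k(y_t),f_k(a)\rangle=c_k\delta_k\exp\big((\psi(t)-1)/\delta_k^2\big).$$
Put $\sigma_k(t):=\nu(y_t)/\delta_k$ and
$$v_k(t):=\frac{\tau\,\sigma_k(t)}{\delta_k}\,h_k(y_t),\qquad w_k(t):=\frac{\tau^2\big(1+\sigma_k(t)^2\big)}{\delta_k^2}\,h_k(y_t).$$
These vectors do not depend on $a$, and differentiation gives
$$|\chi_{k,a}'(t)|\le\langle v_k(t),f_k(a)\rangle,\qquad|\chi_{k,a}''(t)|\le\langle w_k(t),f_k(a)\rangle.\tag{5.5}$$
By (5.3) and the inequality $(1+s)e^{-s/2}\le2$ for $s\ge0$,
$$\|v_k(t)\|=c_k\tau\,\sigma_k(t)\,e^{-\sigma_k(t)^2/2},\qquad\|w_k(t)\|\le2c_k\tau^2/\delta_k.\tag{5.6}$$
The numbers $\sigma_k(t)^2$ either all vanish or form a geometric progression of ratio $4$. Since $se^{-s}\le\min\{s,1/s\}$ for $s>0$, we get $\sum_k\sigma_k(t)^2e^{-\sigma_k(t)^2}\le8/3$. Thus, for every nonempty set $N$ of indices,
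$$\Big(\sum_{k\in N}\|v_k(t)\|^2\Big)^{1/2}\le2\tau\sup_{k\in N}c_k.\tag{5.7}$$

Let $\xi:=\big(\int_0^1v_k(t)\,dt\big)_k$. By (5.7) and Minkowski's inequality, $\|\xi\|\le2c_1\tau$. By (5.5), $h(y)+\xi-h(y')\in K$. Hence $M^{-1}(y)+\xi\subset M^{-1}(y')$, which proves (5.4).

Now fix $t\in\,]0,1[$. Every function $\chi$ of class $C^2$ on $[0,1]$ satisfies
$$\chi(t)-(1-t)\chi(0)-t\chi(1)=\int_0^1m_1(u)\chi'(u)\,du=-\int_0^1m_2(u)\chi''(u)\,du,\tag{5.8}$$
where $m_1(u):=\mathbf 1_{[0,t]}(u)-t$ and $m_2(u):=\min\{t,u\}-tu\ge0$. We have $\int_0^1|m_1|\le2t$ and $\int_0^1m_2\le t/2$. Let $N:=\{k:\delta_k^2\le\tau\}$ and
$$\xi_k':=\int_0^1|m_1(u)|\,v_k(u)\,du\quad(k\in N),\qquad\xi_k':=\int_0^1m_2(u)\,w_k(u)\,du\quad(k\notin N).$$

For $k\in N$ we have $c_k\le\varphi(\tau)/5$. By (5.7), the part of $\xi'$ indexed by $N$ has norm at most $\frac45t\,\omega(\tau)$. For $k\notin N$, the monotonicity of $\varphi(s)/s$ gives $c_k\le\varphi(\tau)\delta_k^2/(5\tau)$. Then (5.6) yields $\|\xi_k'\|\le\frac15t\,\omega(\tau)\delta_k$. Altogether, $\|\xi'\|\le t\,\omega(\tau)$.

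By (5.5) and (5.8),
$$(1-t)h(y)+th(y')+\xi'-h(y_t)\in K.$$
Therefore $(1-t)x+tx'+\xi'\in M^{-1}(y_t)$ for all $x\in M^{-1}(y)$ and $x'\in M^{-1}(y')$. When $y=y'$, the same holds with $\xi'=0$. Lemma 2.2 now gives the normal regularity of the graph. □

Estimate (5.7) says that, at each point $y$, essentially one scale contributes to the variation of the set $M^{-1}(y)$. We show next that all scales contribute to the variation of a selection.

**Proposition 5.2** *Let $r\in\,]0,1]$ and let $g:B[0,r]\to X$ be a bounded selection of $M^{-1}$. For an integer $n\ge1$, put $\tau:=r/\sqrt n$ and*
$$\operatorname{osc}_g(\tau):=\sup\big\{\|g(y)-g(y')\|:y,y'\in B[0,r],\ \|y-y'\|\le\tau\big\}.$$
*Then*
$$\frac1{2\pi^2}\sum_{k:\ \delta_k\ge\tau}c_k^2\le\frac{\sup\|g\|^2}{r^2}+\frac14\Big(\frac{\operatorname{osc}_g(\tau)}{\tau}\Big)^2.\tag{5.9}$$
*In particular, $M^{-1}$ has no Lipschitz selection on any neighborhood of $0$.*

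*Proof* Put $b:=r^2/\pi^2$ and choose disjoint intervals $I_1,\dots,I_n\subset\,]0,1[$ of length $b/n$. For $\epsilon\in\{-1,1\}^n$, let $y_\epsilon$ be equal to $\pi$ on the intervals $I_j$ with $\epsilon_j=-1$, and to $0$ elsewhere. Then $\|y_\epsilon\|\le r$ and $a_\epsilon:=\cos y_\epsilon\in\mathcal A$. If $\epsilon^j$ denotes $\epsilon$ with its $j$-th sign changed, then $\|y_\epsilon-y_{\epsilon^j}\|=\tau$.

Write $\mathbb E$ for the average over the cube. For a Hilbert space valued function $F$ on the cube and $J\subset\{1,\dots,n\}$, let
$$\widehat F(J):=\mathbb E\Big[F(\epsilon)\prod_{j\in J}\epsilon_j\Big].$$
Put $F_k(\epsilon):=f_k(a_\epsilon)$, and let $G_k(\epsilon)$ be the $k$-th component of $G(\epsilon):=g(y_\epsilon)$. By (5.2),
$$\langle F_k(\epsilon),F_k(\epsilon')\rangle=\prod_{j=1}^n(1-p_k+p_k\epsilon_j\epsilon_j'),\qquad\text{where }\ 1-2p_k=\exp\Big(-\frac{2b}{n\delta_k^2}\Big).$$
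Hence $\|\widehat F_k(J)\|^2=p_k^{|J|}(1-p_k)^{n-|J|}$, and
$$\sum_J\frac{\|\widehat F_k(J)\|^2}{1+|J|}=\int_0^1(1-p_k+p_ku)^n\,du\le\frac1{np_k}.\tag{5.10}$$

Since $g(y_\epsilon)-h(y_\epsilon)\in K$, we have $\langle G_k(\epsilon),F_k(\epsilon)\rangle\ge c_k\delta_k$ for every $\epsilon$. We average this inequality and use Parseval's identity, the Cauchy–Schwarz inequality and (5.10). This gives
$$\sum_J(1+|J|)\,\|\widehat G_k(J)\|^2\ge c_k^2\,\delta_k^2\,np_k.$$
If $\delta_k\ge\tau$, then $2b/(n\delta_k^2)\le1$. The inequality $1-e^{-s}\ge s/2$ on $[0,1]$ then gives $\delta_k^2np_k\ge b/2$. Summing over these $k$, we obtain
$$\frac b2\sum_{k:\ \delta_k\ge\tau}c_k^2\le\sum_J(1+|J|)\|\widehat G(J)\|^2=\mathbb E\|G\|^2+\frac14\sum_{j=1}^n\mathbb E\|G(\epsilon)-G(\epsilon^j)\|^2.$$
The right-hand side is at most $\sup\|g\|^2+\frac n4\operatorname{osc}_g(\tau)^2$. Dividing by $r^2=n\tau^2$ gives (5.9).

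If $g$ were Lipschitz, the right-hand side of (5.9) would stay bounded as $n\to\infty$. This contradicts (5.1). □

We can now state the complete characterization.

**Theorem 5.1** *For a modulus $\omega$ in the sense of Definition 2.1, the following are equivalent.*

*(a) $\displaystyle\int_0^1\omega(t)^2\,t^{-3}\,dt<\infty$.*

*(b) Every multimapping between Hilbert spaces with closed $C$-normally $\omega(\cdot)$-regular graph has a Lipschitz local right inverse at each point of its graph where it is metrically regular.*

*(c) Every such multimapping has a Lipschitz local right inverse at each point of its graph where the openness condition (1.2) holds for some $\alpha,\beta>0$.*

*(d) Whenever two closed $C$-normally $\omega(\cdot)$-regular subsets $S_1,S_2$ of a Hilbert space are transversal at a common point, the multimapping $(y_1,y_2)\mapsto(S_1-y_1)\cap(S_2-y_2)$ has a Lipschitz selection near $(0,0)$.*

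*Proof* Assertion (a) implies (b), (c) and (d) by Theorem 4.1, Corollary 4.1 and Corollary 4.3 respectively.

Assume that (a) fails. Let $M$ be the multimapping constructed above and let $(\bar x,\bar y):=(h(0),0)$. By (5.4), the inequality (1.1) holds everywhere with $\gamma=2c_1$. Also by (5.4), $B(\bar y,\beta)\subset M(B(\bar x,2c_1\beta))$ for every $\beta>0$. Since $\omega(t)=o(t)$, condition (1.2) holds with $\alpha=2c_1\beta$ and $\beta$ small. Propositions 5.1 and 5.2 then show that (b) and (c) fail.

Finally, take $S_1:=\operatorname{gph}M$ and $S_2:=X\times\{0\}$ in $X\times Y$. For $(u_i,v_i)\in X\times Y$ we have
$$\big(S_1-(u_1,v_1)\big)\cap\big(S_2-(u_2,v_2)\big)=\big(M^{-1}(v_1-v_2)-u_1\big)\times\{-v_2\}.$$
By (5.4), this set is a Lipschitz function of the translations for the Hausdorff distance. Hence $S_1$ and $S_2$ are transversal at $(\bar x,0)$. A Lipschitz selection, restricted to $u_1=u_2=0$ and $v_2=0$, would give a Lipschitz selection of $M^{-1}$ near $0$. So (d) fails as well. □

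**Remark 5.1** In the counterexample, $M^{-1}$ is Lipschitz for the Hausdorff distance and its values are translates of one closed convex cone. Regularity of the values therefore cannot compensate for the failure of (D). The example uses the infinite dimension of both spaces, and we make no claim of necessity when one of them is finite-dimensional. In particular, we do not know whether (D) is necessary for the retractions of Corollary 4.2. ■
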